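\documentclass[letterpaper,10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\oa}{\overline{\av}}
\newcommand{\ox}{\overline{\x}}
\newcommand{\oz}{\overline{\z}}
\newcommand{\zs}{\z^*}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^n}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rms}[1]{\left\lVert#1\right\rVert_{\mathrm{rms}}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
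\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Convergence Proof for\\ Peer-to-peer Aided Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In federated learning (FL), the agents' models drift apart between two server rounds, and averaging with nearby agents limits this drift.
Costantini, Neglia and Spyropoulos quantified the effect for their algorithm FedDec: for smooth and strongly convex costs, a factor $H^2$ in the usual FL bound becomes $\alpha H$, where $H$ is the number of local updates and $\alpha$ is a spectral constant of the network.
We give a short and self-contained proof of their theorem, with the same assumptions and stepsizes.
The proof follows the mean squared distance of the individual agents to the optimum.
The server cannot increase this quantity, so partial participation needs no variance estimate.
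The usual descent lemma is replaced by the observation that the local gradient maps are contractions whose average fixes the optimum.
The resulting constant is smaller than the original one and has no separate heterogeneity term.
\end{abstract}

\section{Introduction}

In federated learning (FL), a set of agents fit a common model to data that stays on their devices \cite{mcmahan}.
Each agent takes $H$ steps of stochastic gradient descent (SGD) on its own cost, after which a server averages the models of a few sampled agents and sends the result to everybody.
A large $H$ saves communication but lets the models separate, and the bounds of \cite{stich,li} pay for this with a term proportional to $H^2$.
In \textit{decentralized} optimization the models are instead kept together by frequent averaging between neighbors in a graph \cite{nedic}.

The FedDec algorithm of Costantini, Neglia and Spyropoulos \cite{feddec} uses both kinds of communication.
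Their main theorem gives an $O(1/t)$ rate in which $H^2$ is replaced by $\alpha H$, with $\alpha$ small for well-connected graphs.
Its proof adapts that of Li et al.\ \cite{li} and follows \textit{the error of the average model}.
It needs a descent lemma, a consensus lemma, a lemma on the variance of the server's sample, and a lemma on sequences.
The descent lemma is the longest step, because the average model moves along gradients that were evaluated at other points.

Here we follow \textit{the average of the models' errors}.
Each gradient is then paired with the point at which it was evaluated, and a single contraction inequality suffices.
The same choice reduces the server round to Jensen's inequality.

Related analyses fall into two groups.
The first refines the descent and consensus estimates for the average model, for time-varying graphs \cite{koloskova}, periodic global averaging \cite{chen}, partial participation \cite{qu}, and networks with several components \cite{rodio}.
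These works obtain finer rates in their respective settings.
In particular, \cite{qu} already removes the heterogeneity term of \cite{li} for FL without peer-to-peer links.
The second group is closer to our method and treats local updates as contractions.
Malinovsky et al.\ \cite{malinovsky} view the optimum as a fixed point of the average of local operators.
Wang et al.\ use contractive local operators in \cite{wang21} and local steps started at the optimum in \cite{wang22}.
Larsson and Michelusi \cite{larsson} show that decentralized gradient descent contracts towards a stepsize-dependent fixed point, and then bound the distance from that point to the optimum.
We borrow the operator viewpoint of these papers, but need no auxiliary fixed point.
To our knowledge, none of the works above gives a shorter derivation of the bound in \cite{feddec}.

This paper makes two contributions:
\begin{itemize}
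    \item We prove Theorem 1 of \cite{feddec} in full, including random link failures and partial participation, from two short lemmas. The three textbook facts that we use are also proved.
    \item The same argument lowers the constant of the theorem, removes its heterogeneity term, and admits a wider range of stepsizes.
\end{itemize}

\section{System Model and the FedDec Algorithm} \label{sec:model}

The setting is that of \cite{feddec}.
Each agent $i \in [n]$ holds a differentiable cost $F_i:\R^d\to\R$, and the common goal is the minimizer $\zs$ of
\[ f(\z) = \avg F_i(\z). \]
At every iteration the agents take an SGD step and mix the results through a random matrix $W^t$.
At the times in $\Hcal=\{H,2H,\ldots\}$, the server then overwrites all models with the mean of $K$ sampled ones.
Algorithm \ref{alg:feddec} gives the details.
As in the analysis of \cite{feddec}, every random draw (a mini-batch, a matrix or an index) is independent of all the others.

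\begin{algorithm}[ht]
    \caption{FedDec \cite{feddec}}
    \label{alg:feddec}
    \begin{algorithmic}[1]
        \STATE All agents start from the same point, $\z_i^1=\z^1$
        \FOR{$t=1,2,\ldots$}
            \STATE Each agent $i$ draws a mini-batch $\xi_i^t$ and sets $\g_i^t=\nabla F_i(\z_i^t,\xi_i^t)$
            \STATE Draw $W^t\sim\Wcal$ and set $\x_i^{t+1}=\sum_{j=1}^n W^t_{ij}\,(\z_j^t-\eta_t\g_j^t)$ for all $i$
            \IF{$t+1\in\Hcal$}
                \STATE Draw $j_1,\ldots,j_K$ uniformly from $[n]$ and set $\z_i^{t+1}=\frac1K\sum_{\ell=1}^K\x_{j_\ell}^{t+1}$ for all $i$
            \ELSE
                \STATE Set $\z_i^{t+1}=\x_i^{t+1}$ for all $i$
            \ENDIF
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

We write $\norm{\cdot}$ for the Euclidean norm and use a bar for the mean of vectors over the agents, as in $\oz^t=\avg\z_i^t$.

\begin{assumption} \label{assu:costs}
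    There are constants $L\ge\mu>0$, $\sigma_i$ and $G$ such that the following hold for every $i$ and $t$.

    1) \textbf{Smoothness and strong convexity:} for all $\x,\y\in\R^d$,
    \begin{equation} \label{eq:curvature}
        \frac{\mu}{2}\norm{\y-\x}^2 \le F_i(\y)-F_i(\x)-\ip{\nabla F_i(\x),\y-\x} \le \frac{L}{2}\norm{\y-\x}^2.
    \end{equation}

    2) \textbf{Gradient noise:} conditionally on the iterations before $t$, the noise $\varepsilon_i^t=\g_i^t-\nabla F_i(\z_i^t)$ has mean zero and expected squared norm at most $\sigma_i^2$.

    3) \textbf{Gradient energy:} $\E\norm{\g_i^t}^2\le G^2$.
\end{assumption}

We impose the last two conditions only along the iterates, since a strongly convex function cannot have bounded gradients on all of $\R^d$.
They follow from the versions stated in \cite{feddec}.

\begin{assumption} \label{assu:mixing}
    A matrix $W\sim\Wcal$ is symmetric and doubly stochastic, and its off-diagonal entries vanish outside the links of the network.
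    The second largest eigenvalue $\lambda$ of the positive semidefinite matrix $\E[WW^T]$, counted with multiplicity, satisfies $\lambda<1$.
\end{assumption}

Our $\lambda$ is written $|\widehat{\lambda}_2|$ in \cite{feddec}. The bound of that paper involves
\[ \alpha=\frac{\lambda}{1-\lambda},\qquad \os^2=\avg\sigma_i^2,\qquad \Gamma=\avg\Big(F_i(\zs)-\min_{\z} F_i(\z)\Big)\ge0. \]
We will also use the sum $\beta=\sum_{k=1}^H\lambda^{k/2}$. By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:beta}
    \beta^2\le H\sum_{k=1}^H\lambda^k\le\alpha H.
\end{equation}

\section{Convergence Analysis} \label{sec:analysis}

The first part of the following statement is Theorem 1 of \cite{feddec}.
The second part is the stronger form that our proof gives.

\begin{theorem} \label{theo:main}
    Let Assumptions \ref{assu:costs} and \ref{assu:mixing} hold, and run Algorithm \ref{alg:feddec} with $\eta_t=\frac{2}{\mu(\gamma+t)}$. Then, for all $t\ge1$,
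    \begin{equation} \label{eq:main}
        \E[f(\oz^t)]-f(\zs)\le\frac{L}{\gamma+t}\left(\frac{2B}{\mu^2}+\frac{\gamma+1}{2}\norm{\z^1-\zs}^2\right),
    \end{equation}
    where
    \[ \gamma=\max\{8L/\mu-1,\,H\},\qquad B=(4/K+8)\,\alpha HG^2+6L\Gamma+\os^2/n. \]
    Moreover, \eqref{eq:main} holds for every $\gamma\ge\max\{2L/\mu-1,\,H\}$, and with $B$ replaced by
    \[ B_0=4\beta^2G^2+\os^2/n. \]
\end{theorem}

By \eqref{eq:beta} we have $B_0\le4\alpha HG^2+\os^2/n\le B$, so it suffices to prove the second part.
Since $\beta\le\sqrt\lambda/(1-\sqrt\lambda)$, the constant $B_0$ also stays bounded as $H$ grows, although $H$ still enters \eqref{eq:main} through $\gamma$.
A truncated geometric sum plays a similar role in \cite{chen}.

The quantity that we follow is
\[ e_t=\avg\E\norm{\z_i^t-\zs}^2. \]
Two lemmas describe the vectors $\x_i^{t+1}$ before the server acts: one locates their mean, and the other bounds their spread around it.
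Both hold under Assumptions \ref{assu:costs} and \ref{assu:mixing} and are proved in Appendix \ref{app:lemmas}.

\begin{lemma} \label{lem:mean}
    If $0<\eta_t\le1/L$, then
    \[ \E\norm{\ox^{t+1}-\zs}^2\le(1-\mu\eta_t)^2e_t+\eta_t^2\,\frac{\os^2}{n}. \]
\end{lemma}

Lemma \ref{lem:mean} compares the step of each agent with the exact gradient step that the same agent would take from $\zs$.
These reference steps sum to zero however different the costs are, which is why $\Gamma$ does not appear.

\begin{lemma} \label{lem:spread}
    If $\eta_t=\frac{2}{\mu(\gamma+t)}$ with $\gamma\ge H$, then
    \[ \avg\E\norm{\x_i^{t+1}-\ox^{t+1}}^2\le4\beta^2G^2\eta_t^2. \]
\end{lemma}

Lemma \ref{lem:spread} holds because only the steps taken since the last broadcast separate the agents, and each mixing step damps their effect by $\sqrt\lambda$.
The theorem follows by adding the two bounds.

\begin{proof}[Proof of Theorem \ref{theo:main}]
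    Let $\gamma\ge\max\{2L/\mu-1,H\}$. Then $\eta_t\le1/L$ for all $t\ge1$, so both lemmas apply.

    If $t+1\in\Hcal$, each index $j_\ell$ is uniform and independent of the $\x_i^{t+1}$, and Jensen's inequality gives
    \[ e_{t+1}\le\frac1K\sum_{\ell=1}^K\E\norm{\x_{j_\ell}^{t+1}-\zs}^2=\avg\E\norm{\x_i^{t+1}-\zs}^2. \]
    If $t+1\notin\Hcal$, the first and last expressions are equal by definition.
    In both cases, splitting the last expression into mean and spread (Fact \ref{fact:split}) and using the two lemmas yields
    \begin{equation} \label{eq:recursion}
        e_{t+1}\le\E\norm{\ox^{t+1}-\zs}^2+\avg\E\norm{\x_i^{t+1}-\ox^{t+1}}^2\le(1-\mu\eta_t)\,e_t+\eta_t^2B_0,
    \end{equation}
    where we dropped the square because $0\le1-\mu\eta_t\le1$.

    We finish with the usual SGD induction, as in \cite{li}.
    Put $v=4B_0/\mu^2+(\gamma+1)\norm{\z^1-\zs}^2$.
    The inequality $e_t\le v/(\gamma+t)$ holds for $t=1$.
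    If it holds for $t$, then \eqref{eq:recursion} gives, with $u=\gamma+t$,
    \[ e_{t+1}\le\Big(1-\frac2u\Big)\frac vu+\frac{v}{u^2}=\frac{u-1}{u^2}\,v\le\frac{v}{u+1}, \]
    so it holds for all $t$.
    Since $f$ inherits \eqref{eq:curvature} and $\nabla f(\zs)=0$, we conclude that
    \[ \E[f(\oz^t)]-f(\zs)\le\frac L2\,\E\norm{\oz^t-\zs}^2\le\frac L2\,e_t\le\frac{Lv}{2(\gamma+t)}. \]
    This is \eqref{eq:main} with $B_0$ in place of $B$.
\end{proof}

\section{Comparison with the Original Proof} \label{sec:comparison}

The main saving is in the descent step.
Lemma 2 of \cite{feddec} expands a square, splits the cross term at the local iterates, applies Young's inequality, and converts gradients into function values.
This leaves a signed combination of the gaps $F_i(\z_i^t)-\min F_i$ and $F_i(\z_i^t)-F_i(\zs)$, which is bounded by a further argument quoted from \cite{li}.
Our Lemma \ref{lem:mean} replaces this chain by one identity and the contraction of a gradient step.
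It matters that the contraction is applied to each $F_i$.
Applying it to $f$ at $\oz^t$ and treating the gradient mismatch as a perturbation would multiply the spread by $\eta_tL^2/\mu$.
For the stepsizes of \cite{feddec} this factor can reach $L/(4\mu)$, which is too large to give the constant $B$ directly.

The second saving is at the server.
Sampling increases the expected error of the average model, so \cite{feddec} checks that the sample mean is unbiased and estimates its variance in a separate result (Lemma 4 there).
Sampling cannot increase $e_t$, so we need no such result.
Our argument does not even use the independence of $j_1,\ldots,j_K$ from one another, and therefore also covers sampling without replacement.
On the other hand, while $B_0\le B$ for every $K$, our constant does not show the benefit of polling more agents, for which we refer to \cite{qu,rodio}.

The consensus step keeps the standard idea of restarting at the last broadcast \cite{stich,li,feddec}.
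We unroll norms, in the manner of \cite{nedic}, where \cite{feddec} unrolls their squares.
The triangle inequality then takes the place of a Young inequality with a tuned parameter.

\section{Conclusion}

The convergence theorem of FedDec follows from one recursion for the mean squared error of the agents.
In this recursion the gradient steps provide the contraction, peer-to-peer averaging keeps the spread small, and the server resets the spread without increasing the error.
The tools are classical, and the simplification comes from applying them to this error instead of the error of the average model.

\appendix

\section{Useful Properties} \label{app:facts}

The three facts below are standard (see \cite{boyd} for the second and \cite[Section 2.1]{nesterov} for the tools behind the third), and we prove them for completeness.
For a random matrix $A=[\av_1\cdots\av_n]\in\R^{d\times n}$, let
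\[ \rms{A}=\Big(\avg\E\norm{\av_i}^2\Big)^{1/2}. \]
This is an $L^2$ norm, so it obeys the triangle inequality.
Let $P=I-\frac1n\ones\ones^T$, so that $AP$ has columns $\av_i-\oa$.

\begin{fact} \label{fact:split}
    For all $\av_1,\ldots,\av_n,\y\in\R^d$,
    \[ \avg\norm{\av_i-\y}^2=\norm{\oa-\y}^2+\avg\norm{\av_i-\oa}^2. \]
    Indeed, the cross terms cancel because $\sum_i(\av_i-\oa)=0$.
    Taking $\y=0$ shows that $\rms{AP}\le\rms{A}$.
\end{fact}

\begin{fact} \label{fact:gossip}
    If $W\sim\Wcal$ is independent of $A$, then
    \[ \rms{AWP}\le\sqrt\lambda\,\rms{AP}. \]
    To see this, note that $WP=PW$ by double stochasticity.
    Every row $r$ of $AP$ is orthogonal to $\ones$, the top eigenvector of $\E[WW^T]$.
    Hence $\E_W\norm{rW}^2=r\,\E[WW^T]\,r^T\le\lambda\norm{r}^2$, and it remains to sum over the rows and take the expectation over $A$.
\end{fact}

\begin{fact} \label{fact:contraction}
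    If $0<\eta\le1/L$, the map $\phi(\z)=\z-\eta\nabla F_i(\z)$ satisfies
    \[ \norm{\phi(\y)-\phi(\x)}\le(1-\mu\eta)\norm{\y-\x}. \]
    To see this, write $\phi=\nabla h$ with $h=\frac12\norm{\cdot}^2-\eta F_i$, and let $D(\y,\x)=h(\y)-h(\x)-\ip{\phi(\x),\y-\x}$.
    By \eqref{eq:curvature}, $0\le D(\y,\x)\le\frac{1-\mu\eta}{2}\norm{\y-\x}^2$.
    Thus, for every $\w$,
    \[ \ip{\phi(\y)-\phi(\x),\w}=D(\y,\x)+D(\y-\w,\y)-D(\y-\w,\x)\le\frac{1-\mu\eta}{2}\left(\norm{\y-\x}^2+\norm{\w}^2\right). \]
    Maximizing over $\norm{\w}=\norm{\y-\x}$ gives the claim.
\end{fact}

\section{Proofs of Lemmas} \label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
    Let $\phi_i(\z)=\z-\eta_t\nabla F_i(\z)$.
    Mixing preserves the mean of the agents, and $\avg\phi_i(\zs)=\zs$ because $\nabla f(\zs)=0$. Therefore
    \[ \ox^{t+1}-\zs=\avg\big(\phi_i(\z_i^t)-\phi_i(\zs)\big)-\frac{\eta_t}{n}\sum_{i=1}^n\varepsilon_i^t. \]
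    Given the iterations before $t$, the first term is fixed and the $\varepsilon_i^t$ are independent and centered.
    Hence, using Jensen's inequality for the first term and then Fact \ref{fact:contraction},
    \[ \E\norm{\ox^{t+1}-\zs}^2\le\avg\E\norm{\phi_i(\z_i^t)-\phi_i(\zs)}^2+\frac{\eta_t^2}{n^2}\sum_{i=1}^n\sigma_i^2\le(1-\mu\eta_t)^2e_t+\eta_t^2\,\frac{\os^2}{n}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
    Let $X^s$, $Z^s$ and $V^s$ be the matrices with columns $\x_i^s$, $\z_i^s$ and $\g_i^s$.
    Then $X^{s+1}=(Z^s-\eta_sV^s)W^s$, where $W^s$ is independent of $(Z^s,V^s)$.
    Fact \ref{fact:split} gives $\rms{V^sP}\le G$, so by Fact \ref{fact:gossip} and the triangle inequality,
    \begin{equation} \label{eq:spread_step}
        \rms{X^{s+1}P}\le\sqrt\lambda\,\big(\rms{Z^sP}+\eta_sG\big).
    \end{equation}
    Let $b$ be the largest element of $\{1\}\cup\Hcal$ with $b\le t$.
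    Then $t-b<H$, $Z^bP=0$, and $Z^s=X^s$ for $b<s\le t$.
    For $b\le s\le t$ we also have $\eta_s/\eta_t=1+\frac{t-s}{\gamma+s}\le2$, since $\gamma\ge H$.
    Chaining \eqref{eq:spread_step} over $s=b,\ldots,t$ gives
    \[ \rms{X^{t+1}P}\le G\sum_{s=b}^t\lambda^{(t+1-s)/2}\,\eta_s\le2\beta G\eta_t, \]
    and the lemma is the square of this inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.

\bibitem{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{ICLR}, 2020.

\bibitem{nedic}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~1, pp.~48--61, 2009.

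\bibitem{feddec}
M.~Costantini, G.~Neglia, and T.~Spyropoulos, ``FedDec: Peer-to-peer aided federated learning,'' arXiv:2306.06715, 2023. Conference version in \emph{IEEE SPAWC}, 2024. Theorem and lemma numbers refer to the arXiv version.

\bibitem{koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.

\bibitem{chen}
Y.~Chen, K.~Yuan, Y.~Zhang, P.~Pan, Y.~Xu, and W.~Yin, ``Accelerating gossip SGD with periodic global averaging,'' in \emph{ICML}, 2021.

\bibitem{qu}
Z.~Qu, K.~Lin, Z.~Li, J.~Zhou, and Z.~Zhou, ``A unified linear speedup analysis of federated averaging and Nesterov FedAvg,'' \emph{Journal of Artificial Intelligence Research}, vol.~78, pp.~1143--1200, 2023.

\bibitem{rodio}
A.~Rodio, G.~Neglia, Z.~Chen, and E.~G. Larsson, ``A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs.\ sampled-to-all communication,'' arXiv:2511.11560, 2025.

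\bibitem{malinovsky}
G.~Malinovsky, D.~Kovalev, E.~Gasanov, L.~Condat, and P.~Richt\'arik, ``From local SGD to local fixed-point methods for federated learning,'' in \emph{ICML}, 2020.

\bibitem{wang21}
J.~Wang, Z.~Xu, Z.~Garrett, Z.~Charles, L.~Liu, and G.~Joshi, ``Local adaptivity in federated learning: Convergence and consistency,'' arXiv:2106.02305, 2021.

\bibitem{wang22}
J.~Wang, R.~Das, G.~Joshi, S.~Kale, Z.~Xu, and T.~Zhang, ``On the unreasonable effectiveness of federated averaging with heterogeneous data,'' arXiv:2206.04723, 2022.

\bibitem{larsson}
E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' \emph{IEEE Open Journal of Signal Processing}, 2025. arXiv:2503.14353.

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Transactions on Information Theory}, vol.~52, no.~6, pp.~2508--2530, 2006.

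\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
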